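\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Eeff}{E_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Depth and storage capacity in hierarchical Hopfield models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Can a second hidden layer raise the storage capacity of a Hopfield model whose first hidden layer may already be arbitrarily wide? We show that it does, by an exponential factor. We consider $N$ linear feature neurons, hidden neurons with arbitrary weights and potentials, and a bounded ground-state energy per feature. With one hidden layer, the number of random patterns that can be retrieved from noisy cues in bounded time is $\Theta(N\log N)$. If time $T=N^\tau$ is allowed, it is $NT^2$ up to logarithms, and this upper bound holds for every pattern distribution with reversible noise. With two hidden layers, the capacity is exponential and attains Shannon's bound. For patterns of variable size, an exponential gap persists without any assumption on the ground state.
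\end{abstract}

\maketitle

\section{Introduction}

An associative memory recovers a stored pattern from a corrupted copy of it. In Hopfield's model \cite{Hopfield}, it does so by descending an energy landscape whose valleys are the patterns. With $N$ neurons and Hebbian couplings, one can store order $N/\log N$ random patterns without error \cite{MPRV}, and order $N$ if small errors are tolerated \cite{AGS,Newman}.

Interactions of higher order raise these numbers to a power of $N$, or to an exponential \cite{DHLUV,KH16}. Krotov and Hopfield \cite{KH21} obtained such interactions from pairwise synapses by adding a layer of hidden neurons. Krotov \cite{Krotov} extended the construction to any number of layers and left the capacity of the resulting hierarchical models as an open problem.

Our starting point is the work of Heydenreich, Hirsch and L\"owe \cite{HHL}, who ask what such a hierarchy is good for. In their energy formalism the feature neurons are linear, and every hidden neuron responds to its own input only. They prove retrieval guarantees for \emph{concepts} that are assembled from \emph{strokes}. They also argue informally \cite[Section 3]{HHL} that depth changes neither the class of effective energies nor the scaling of the capacity, since a single hidden layer with a suitable potential should be able to replace the hierarchy. This leads to the question that we answer here: \emph{How many patterns can one hidden layer store if its width, its weights and its potentials are all free, and can two layers store more?}

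Known capacity results for one hidden layer concern particular potentials or a given width. Exponential capacity is known for binary feature neurons \cite{DHLUV} and for a softmax layer, in which all hidden neurons are normalised jointly \cite{LM,Ramsauer}; see \cite{OT} for a comparison of such models. Kafraj, Krotov and Latham \cite{KKL} use linear features and threshold neurons. They obtain exponentially many attractors, which are the combinations of a small set of basic memories and cannot be prescribed independently. Depth separations are known for feedforward networks \cite{ES,Parkinson} and for Boltzmann machines \cite{Martens,RD}. They concern specially designed target functions, and they restrict the width or the weight norm of the shallow network. We impose neither restriction, and we study the usual random patterns.

Our findings are as follows. Call a network \emph{stable} if its ground-state energy per feature is bounded. This holds, for instance, if a ground state has a norm comparable to that of the patterns. For stable networks and random binary patterns we determine the capacity:
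\begin{center}
\smallskip
\begin{tabular}{lll}
hidden layers & retrieval time & capacity\\ \hline
one & a constant $T\ge T_0$ & $\Theta(TN\log N)$\\
one & $T=N^\tau$ & $NT^2$ up to logarithms\\
two or more & any $T\ge\log2$ & $e^{IN+o(N)}$
\end{tabular}
\smallskip
\end{center}
Here $I$ is the Shannon capacity of the noise. The bound $NT^2$, up to logarithms, holds for every pattern distribution with reversible noise. In the stroke--concept model of \cite{HHL}, it shows that the second layer gains an arbitrarily large power of $N$. For patterns of two different sizes we obtain an exponential gap without assuming stability. Thus, in the formalism of \cite{HHL}, depth does change the capacity. The theorems proved in \cite{HHL} are not affected by this.

That a bound on the weights controls the Rademacher complexity at every width is a classical idea \cite{Bach,Bartlett,BM}. The new observation is that a Hopfield energy supplies such a bound by itself, separately for each scale of firing thresholds. Our two matching constructions show that little is lost in this argument.

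\medskip
\paragraph{\bf Organisation.} Section \ref{sec:model} defines the networks, and Section \ref{sec:cap} defines retrieval and capacity. The results for stable networks are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:var} treats patterns of variable size.

\section{Model and Effective Energy}\label{sec:model}

A network of depth $D$ has a feature layer $x=y^0\in\R^N$ and hidden layers $y^\ell\in\R^{N_\ell}$, $1\le\ell\le D$, of arbitrary finite widths. Its energy is
\begin{equation}\label{eq:energy}
E(x,y^1,\dots,y^D)=\frac12|x|^2+\sum_{\ell=1}^D\Big(\sum_{\mu=1}^{N_\ell}U^\ell_\mu(y^\ell_\mu)-y^\ell\cdot W^\ell y^{\ell-1}\Big),
\end{equation}
with real weight matrices $W^\ell$ and potentials $U^\ell_\mu\colon\R\to\R\cup\{+\infty\}$. Here $|\cdot|$ is the Euclidean norm. This is the layered energy of \cite{Krotov} for linear features and neuron-wise activations, written in terms of the outputs of the neurons. For example, a potential that is linear on $[0,1]$ and infinite elsewhere describes a threshold neuron.

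As in \cite{HHL}, the hidden layers are fast, and the features move in the effective energy
\[
\Eeff(x):=\inf_{y^1,\dots,y^D}E(x,y^1,\dots,y^D)=:\frac12|x|^2-F(x),
\]
which we assume to be finite. The function $F$ is a supremum of affine functions and hence convex. For $D=1$,
\begin{equation}\label{eq:ridge}
F(x)=\sum_{\mu}\Phi_\mu(w_\mu\cdot x),\qquad\Phi_\mu\colon\R\to\R\text{ convex},
\end{equation}
where $\Phi_\mu$ is the Legendre transform of $U^1_\mu$. By Legendre duality, every finite sum of this form occurs. In \cite{HHL} the hidden variable is parametrised differently, and $\Phi(u)=\sup_y(u\phi(y)-U(y))$. This function is convex as well, so \eqref{eq:ridge} contains all one-layer energies considered there.

For $K\ge0$, we call the network \emph{$K$-stable} if
\begin{equation}\label{eq:stable}
\inf_x\Eeff(x)\ge\Eeff(0)-K .
\end{equation}
Our patterns will lie in the unit ball. If they are rescaled to have entries $\pm1$, then all energies are multiplied by $N$, so $K$ is a bound on the ground-state energy per feature.

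A point $x$ is \emph{stationary} if it belongs to the subdifferential $\partial F(x)$. Minimisers of $\Eeff$ are stationary. At a stationary point, convexity gives
\begin{equation}\label{eq:stationary}
F(x)-F(0)\le|x|^2,\qquad\text{that is,}\qquad\Eeff(x)\ge\Eeff(0)-\tfrac12|x|^2 .
\end{equation}
Hence a network that has a ground state of norm at most $R$ is $R^2/2$-stable. Stability permits any number of spurious states. It only excludes runaway excitation.

\section{Retrieval and Capacity}\label{sec:cap}

\subsection{Retrieval rule}
The features follow the gradient flow of $\Eeff$, with time measured in units of their leak time:
\begin{equation}\label{eq:flow}
\dot x(t)\in-x(t)+\partial F(x(t))\qquad\text{for almost every }t .
\end{equation}
Absolutely continuous local solutions exist, because $\partial F$ is upper semicontinuous with non-empty, compact, convex values \cite[Chapter 2]{AC}. We say that $\xi$ is \emph{retrieved from $\tilde\xi$ in time $T$} if every maximal solution with $x(0)=\tilde\xi$ is global, converges to $\xi$, and satisfies
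\[
|x(t)-\xi|\le\tfrac12|\tilde\xi-\xi|\qquad\text{for some }t\le T .
\]
In our constructions, $F$ has a Lipschitz gradient near the trajectories that we exhibit, so these are the only solutions.

\subsection{Patterns and cues}
An \emph{ensemble} is the law of a pair $(\xi,\tilde\xi)$, a pattern and its cue, which take finitely many values in the unit ball of $\R^N$. We require that the noise is reversible: $(\xi,\tilde\xi)$ and $(\tilde\xi,\xi)$ have the same law. There are two main examples.
\begin{itemize}
\item \emph{The binary ensemble.} The pattern is uniform on $\{\pm N^{-1/2}\}^N$. The cue arises by flipping each entry independently with probability $p\in(0,1/2)$. We put $\rho:=1-2p$.
\item \emph{The stroke--concept ensemble.} As in \cite{HHL}, draw $M$ strokes in $\{0,1\}^N$, with independent entries of mean $(\log N)/N$, and keep them fixed. A pattern is the entrywise OR of a uniform set of $L$ strokes. For the cue, a uniform member of this set is replaced by a uniform stroke outside it. All vectors are divided by the largest norm of an OR of $L$ strokes.
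\end{itemize}

Let $(\xi^\alpha,\tilde\xi^\alpha)$, $\alpha\le P$, be independent samples from an ensemble. Given $T$ and $K$, define the optimal success rate
\begin{equation}\label{eq:S}
S_D(P):=\E\Big[\sup\frac1P\sum_{\alpha=1}^P\P\big(\xi^\alpha\text{ is retrieved from }\tilde\xi^\alpha\text{ in time }T\bigm|\xi^1,\dots,\xi^P\big)\Big].
\end{equation}
The supremum runs over all $K$-stable networks of depth $D$, so the network may depend on the patterns in any way. The \emph{capacity} is
\[
P_D:=\sup\{P:\ S_D(P)\ge3/4\}.
\]
In all our lower bounds the success rate in fact tends to one.

\subsection{Heuristic picture}
The obvious one-layer memory has one threshold neuron per pattern, $F(x)=\sum_\alpha(\xi^\alpha\cdot x-\theta)_+$. At a typical point of norm $\sqrt N$, a positive fraction of these neurons fire. This lowers the energy by order $P$, while the leak term is only $N/2$. The network is therefore unstable once $P\gg N$. Further neurons cannot cancel this effect, because all $\Phi_\mu$ are convex. A second layer escapes the argument: it couples the neurons of the first layer, so that $F$ is no longer a sum as in \eqref{eq:ridge}.

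\section{Results for stable networks}\label{sec:results}

From now on, $C$ and $c$ are positive universal constants, and limits refer to $N\to\infty$.

\subsection{Two hidden layers}
We begin with a deterministic statement. It realises winner-take-all decoding with a size penalty, in the spirit of \cite[Section 7]{HHL}, by an energy of the form \eqref{eq:energy}. Near the patterns, the resulting landscape is the familiar zero-temperature limit of a softmax memory with biases.

\begin{proposition}[Nearest-pattern retrieval]\label{prop:deep}
Let $X$ be a set of $P$ points in the unit ball. There is a $\frac12$-stable network of depth two, with $P$ threshold neurons followed by $P$ linear neurons, whose ground states are exactly the points of $X$. If $\dist(x,X)<2$ and $x$ has a unique nearest point in $X$, then that point is retrieved from $x$ in time $\log2$.
\end{proposition}

\subsection{One hidden layer and arbitrary ensembles}
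The next bound involves neither the width, nor the weights, nor the potentials.

\begin{theorem}[Universal bound]\label{thm:universal}
For every ensemble, all $N,P\ge3$, all $T,r>0$ and all $K\ge0$,
\[
S_1(P)\le\frac12+\P\big(|\xi-\tilde\xi|<r\big)+\frac{CT}{r^2}\,(K+\log N)\,\log N\,\sqrt{\frac{N\log P}{P}} .
\]
\end{theorem}

\subsection{Capacity as a function of depth}
Put
\[
I(t):=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).
\]
Then $I(\rho)$ is the Shannon capacity of the binary symmetric channel with flip probability $p$. The following theorem is our main result.

\begin{theorem}[Capacity for binary patterns]\label{thm:main}
Consider the binary ensemble, and fix $p\in(0,1/2)$ and $K\ge1$.
\begin{itemize}
\item[\textup{(i)}] If $T\ge6/\rho$ is fixed, then for all large $N$,
\[
c\,\rho\,TN\log N\le P_1\le C\,p^{-1}\,TN\log N .
\]
\item[\textup{(ii)}] If $T=N^\tau$ with $\tau>0$ fixed, then for all large $N$,
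\[
\big\lfloor NT^2(\log N)^{-2}\big\rfloor\le P_1\le NT^2(\log N)^6 .
\]
\item[\textup{(iii)}] If $D\ge2$ and $T=T(N)\ge\log2$, then $\frac1N\log P_D\to I(\rho)$.
\end{itemize}
\end{theorem}

For the model of \cite{HHL} we obtain the following consequence.

\begin{corollary}[Strokes and concepts]\label{cor:strokes}
Fix $\gamma>0$, $L\ge3$, $K\ge1$ and $T\ge\log2$, and consider the stroke--concept ensemble with $M=\lfloor N^\gamma\rfloor$. With probability tending to one over the choice of the strokes,
\[
P_1\le N(\log N)^6\qquad\text{and}\qquad P_2\ge\big\lfloor M^{L-2}/\log N\big\rfloor .
\]
\end{corollary}

\begin{remark}[Role of the assumptions]
Our upper bounds for one layer concern linear features, neuron-wise activations and exact retrieval. They do not apply to the models of \cite{DHLUV,Ramsauer}. For the binary ensemble, stability cannot be dropped, since one threshold neuron per pattern retrieves exponentially many patterns. Theorem \ref{thm:universal} gives the price of any such solution: storing $e^{aN}$ patterns with $T=e^{o(N)}$ requires $K\ge e^{aN/2-o(N)}$. By \eqref{eq:stationary}, a network that needs such a value of $K$ has no ground state of subexponential norm.
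\end{remark}

\begin{remark}[Layer-wise retrieval]
The gain in (iii) does not depend on global minimisation over the hidden layers. Let $Q:=[-N^{-1/2},N^{-1/2}]^N$ and $0<\theta<\rho$, and consider the depth-two energy
\[
\tfrac12|x|^2-x\cdot y-2\sum_\alpha z_\alpha(\xi^\alpha\cdot y-\theta),\qquad y\in Q,\quad z\in[0,1]^P .
\]
Its function $F$ is $1$-Lipschitz, so it is $\frac12$-stable. Start from $x=\tilde\xi^\alpha$, $z=0$, and minimise over $y$, $z$, $y$, $x$ in turn. If $Pe^{-NI(\theta)}\to0$, then by Chernoff's bound these four updates give $y=\tilde\xi^\alpha$, $z=e_\alpha$, $y=\xi^\alpha$, $x=\xi^\alpha$ with probability tending to one.
\end{remark}

\section{Proofs for results in Section \ref{sec:results}}\label{sec:proofs}

We prove the results in the order in which they were stated. Throughout, $\eps_1,\eps_2,\dots$ are independent uniform signs, and $g$ is a standard Gaussian vector in $\R^N$. We use five standard facts.
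\begin{itemize}
\item \emph{Contraction} \cite[Chapter 4]{LT}. For $A\subset\R^P$ and a $1$-Lipschitz function $\varphi$, we have $\E\sup_{z\in A}\sum\eps_\alpha\varphi(z_\alpha)\le\E\sup_{z\in A}\sum\eps_\alpha z_\alpha$.
\item \emph{Dudley's inequality} \cite[Chapter 8]{Vershynin}. If $\mathcal N(t)$ Euclidean balls of radius $t$ cover $A$, then $\E\sup_{z\in A}\sum\eps_\alpha z_\alpha\le C\int_0^{\operatorname{diam}A}\sqrt{\log\mathcal N(t)}\,dt$.
\item \emph{Dual Sudakov inequality} \cite[Chapter 3]{LT}. For a seminorm $\|\cdot\|$ on $\R^N$, the Euclidean unit ball is covered by at most $\exp(C(\E\|g\|)^2/t^2)$ balls of $\|\cdot\|$-radius $t$.
\item \emph{Convex concentration} \cite[Theorem 6.10]{BLMbook}. A convex $\lambda$-Lipschitz function $f$ of independent signs satisfies $\P(f>\E f+t)\le\exp(-t^2/(8\lambda^2))$.
\item \emph{Operator norm} \cite[Theorem 4.4.5]{Vershynin}. For $P\ge N$, a $P\times N$ matrix of independent uniform signs has norm at most $C\sqrt P$ with probability $1-o(1)$.
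\end{itemize}

\subsection{Two hidden layers}

\begin{proof}[Proof of Proposition \ref{prop:deep}]
Write $X=\{\xi^1,\dots,\xi^P\}$. In the first layer, neuron $\alpha$ has the weight vector $\xi^\alpha$. Its potential is $(4P-8+\frac12|\xi^\alpha|^2)y_\alpha$ on $[0,1]$ and infinite elsewhere. The second layer has potentials $z_\alpha^2/2$ and weight matrix $\sqrt{8P}\,\Pi$, where $\Pi$ is the orthogonal projection onto the vectors with sum zero. Minimising over $z$ produces the term
\[
-4P|\Pi y|^2=-4P|y|^2+4\Big(\sum_\alpha y_\alpha\Big)^2 .
\]
The remaining energy is concave in $y$, so it is minimal at the indicator of a set $A\subset\{1,\dots,P\}$. Therefore
\[
\Eeff(x)+4=\min_A\Big[\frac12|x|^2-\sum_{\alpha\in A}\Big(\xi^\alpha\cdot x-\frac12|\xi^\alpha|^2\Big)+4(|A|-1)^2\Big].
\]
For $A=\{\alpha\}$, the bracket equals $\frac12|x-\xi^\alpha|^2$. For $|A|=n\ne1$, it is at least $4(n-1)^2-n^2/2\ge2$. Thus $\Eeff(x)+4=\frac12\dist(x,X)^2$ if $\dist(x,X)<2$, and $\Eeff(x)+4\ge2$ otherwise. This identifies the ground states and gives $\frac12$-stability. If $\xi$ is the unique point of $X$ nearest to $x$, then the same holds along the segment from $x$ to $\xi$, and \eqref{eq:flow} has the solution $\xi+e^{-t}(x-\xi)$.
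\end{proof}

\subsection{The universal bound}
Fast retrieval requires each pattern to have lower energy than its cue. By reversibility, this is as hard as fitting random signs.

\begin{lemma}\label{lem:symm}
Let $\mathcal F$ be a non-empty deterministic set of convex functions on $\R^N$, and put
\[
\mathcal R_P(\mathcal F):=\frac1P\,\E\sup_{F\in\mathcal F}\sum_{\alpha=1}^P\eps_\alpha\big(F(\xi^\alpha)-F(0)\big).
\]
Let $Y$ be the maximum, over $F\in\mathcal F$, of the fraction of indices $\alpha$ for which $\xi^\alpha$ is retrieved from $\tilde\xi^\alpha$ in time $T$. Then, for every $r>0$,
\[
\E Y\le\frac12+\P\big(|\xi-\tilde\xi|<r\big)+\frac{4T}{r^2}\,\mathcal R_P(\mathcal F).
\]
\end{lemma}

\begin{proof}
Let $x(\cdot)$ solve \eqref{eq:flow}. Since $F$ is locally Lipschitz, $F(x(\cdot))$ is locally absolutely continuous. For $v\in\partial F(x(t))$ we have $F(x(t+h))-F(x(t))\ge v\cdot(x(t+h)-x(t))$. Letting $h\to0$ from both sides gives $\frac d{dt}F(x(t))=v\cdot\dot x(t)$ for almost every $t$. With $v=x+\dot x$ we obtain $\frac d{dt}\Eeff(x(t))=-|\dot x(t)|^2$.

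If $\xi^\alpha$ is retrieved, then the trajectory travels at least $\frac12|\xi^\alpha-\tilde\xi^\alpha|$ by time $T$. By the Cauchy--Schwarz inequality,
\[
\Delta_\alpha:=\Eeff(\tilde\xi^\alpha)-\Eeff(\xi^\alpha)\ge\int_0^T|\dot x(t)|^2\,dt\ge\frac{|\xi^\alpha-\tilde\xi^\alpha|^2}{4T}.
\]
Let $\varphi(t)$ be $4Tt/r^2$, truncated to $[-1,1]$. Then the indicator of retrieval is at most
\[
\mathbf 1\{|\xi^\alpha-\tilde\xi^\alpha|<r\}+\tfrac12+\tfrac12\varphi(\Delta_\alpha).
\]
Exchanging $\xi^\alpha$ and $\tilde\xi^\alpha$ preserves the joint law and changes the sign of $\varphi(\Delta_\alpha)$ for all $F$ at once. Together with contraction, this gives
\[
\E\sup_F\sum_\alpha\varphi(\Delta_\alpha)=\E\sup_F\sum_\alpha\eps_\alpha\varphi(\Delta_\alpha)\le\frac{4T}{r^2}\,\E\sup_F\sum_\alpha\eps_\alpha\Delta_\alpha\le\frac{8T}{r^2}\,P\,\mathcal R_P(\mathcal F).
\]
In the last step, the quadratic part of $\Eeff$ drops out because it does not depend on $F$, and we used that $\tilde\xi$ has the law of $\xi$.
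\end{proof}

We next split a hidden layer into threshold neurons. A convex function $\Phi$ has a non-negative measure $\Phi''$ as its second derivative, and
\[
\Phi(u)=\Phi(0)+\Phi'(0-)u+\int_{[0,\infty)}(u-b)_+\,\Phi''(db)+\int_{(-\infty,0)}(-u-|b|)_+\,\Phi''(db).
\]
Hence every function of the form \eqref{eq:ridge} can be written as
\begin{equation}\label{eq:rep}
F(x)=F(0)+v\cdot x+\int(w\cdot x-b)_+\,\nu(dw,db),
\end{equation}
where $\nu$ is a non-negative measure on pairs $(w,b)$ with $b\ge0$. By homogeneity, we may assume that $w$ has length one in any prescribed norm.

Let $\mathcal F_K$ be the set of functions \eqref{eq:ridge} that belong to $K$-stable networks. The following lemma is the source of all width-independent bounds in this section.

\begin{lemma}[Budget for thresholds]\label{lem:budget}
Let $F\in\mathcal F_K$, and let $\Sigma$ be a positive definite matrix with trace at most $2$. Normalise $w\cdot\Sigma w=1$ in \eqref{eq:rep}. Then $|v|\le\sqrt{2K}$, and
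\[
\nu(b\le s)\le13\,(s+K/s)\qquad\text{for all }s>0 .
\]
\end{lemma}

\begin{proof}
Stability says that $F(x)-F(0)\le\frac12|x|^2+K$. The choice $x=v$ gives the first claim. Now take $x=s\Sigma^{1/2}g$. Then $w\cdot x$ has the law of $sg_1$, and $v\cdot x$ is centred. Taking expectations,
\[
\nu(b\le s)\,s\,\E(g_1-1)_+\le\int\E(sg_1-b)_+\,\nu(dw,db)\le s^2+K .
\]
Finally, $\E(g_1-1)_+=0.083\ldots>1/13$.
\end{proof}

Condition on the patterns, and let $\Sigma\succeq N^{-1}\mathrm{Id}$ have trace at most $2$. The vectors $a_\alpha:=\Sigma^{-1/2}\xi^\alpha$ satisfy $|a_\alpha|\le\sqrt N$. Put
\[
Z[s,s']:=\sup_{|u|\le1,\ s\le b\le s'}\ \sum_\alpha\eps_\alpha(u\cdot a_\alpha-b)_+\ \ge0 .
\]
For $s_0\ge1$, let $\mathcal S$ be the set of numbers $2^js_0\le\sqrt N$ with $j\ge0$. Thresholds $b>\sqrt N$ contribute nothing at the patterns. All other thresholds lie in $[0,s_0]$ or in an interval $[s,2s]$ with $s\in\mathcal S$. By contraction, $\E_\eps Z[0,s_0]\le(\sqrt N+s_0)\sqrt P$. Thus \eqref{eq:rep} and Lemma \ref{lem:budget} yield
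\begin{equation}\label{eq:dyadic}
\begin{split}
\E_\eps\sup_{F\in\mathcal F_K}\sum_\alpha\eps_\alpha\big(F(\xi^\alpha)-F(0)\big)
&\le\sqrt{2KP}+13\Big(s_0+\frac K{s_0}\Big)(\sqrt N+s_0)\sqrt P\\
&\quad+26\sum_{s\in\mathcal S}\Big(s+\frac Ks\Big)\,\E_\eps Z[s,2s].
\end{split}
\end{equation}
We estimate the last sum by a chaining argument of the kind used for zonoids in \cite{BLM}.

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Take $s_0=1$ and $\Sigma=\frac1P\sum_\alpha\xi^\alpha(\xi^\alpha)^\top+\frac1N\mathrm{Id}$. Then $\sum_\alpha(u\cdot a_\alpha)^2\le P$ for $|u|\le1$. Fix $s\in\mathcal S$. For $b\ge s$, the vector $z(u,b):=((u\cdot a_\alpha-b)_+)_\alpha$ therefore has at most $P/s^2$ non-zero entries. Hence
\[
|z(u,b)-z(u',b')|\le\frac{\sqrt{2P}}s\big(\|u-u'\|+|b-b'|\big),\qquad\|u\|:=\max_\alpha|u\cdot a_\alpha| .
\]
In the distance $\|u-u'\|+|b-b'|$, the index set of $Z[s,2s]$ has diameter at most $3\sqrt N$. Let $t\le3\sqrt N$. Since $\E\|g\|\le\sqrt{2N\log(2P)}$, the dual Sudakov inequality bounds the logarithm of its $t$-covering number by $CN(\log P)/t^2$. Since $\|u\|\le\sqrt N|u|$, a volume comparison bounds it by $CN\log(CN/t)$. We use the first bound for $t\ge1$ and the second for $t<1$. Dudley's inequality gives
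\[
\E_\eps Z[s,2s]\le\frac Cs\sqrt{NP\log P}\,\log N .
\]
As $\sum_{s\in\mathcal S}(1+K/s^2)\le C(K+\log N)$, it follows from \eqref{eq:dyadic} that
\[
\mathcal R_P(\mathcal F_K)\le C(K+\log N)\log N\sqrt{N(\log P)/P}.
\]
For $\mathcal F=\mathcal F_K$ we have $S_1(P)\le\E Y$, so Lemma \ref{lem:symm} completes the proof.
\end{proof}

\subsection{Binary patterns and bounded retrieval time}
Both halves of Theorem \ref{thm:main}(i) rest on one estimate. Put $\omega(t):=\min\{t^2,1/t\}$, with $\omega(0)=0$.

\begin{lemma}\label{lem:mix}
Let $\xi^1,\dots,\xi^P$ be binary patterns, let $O$ be a deterministic orthogonal $P\times P$ matrix, and put $\zeta^\mu:=\sum_\alpha O_{\mu\alpha}\xi^\alpha$. There is a universal constant $C_0$ such that, with probability at least $1-P^{-2}$, for all $x\in\R^N$ and $b>0$,
\[
\sum_{\mu=1}^P\big(|\zeta^\mu\cdot x|-b\big)_+\le\frac{|x|^2}b\Big(\frac12+C_0\frac PN\,\omega\Big(\frac{|x|}{b\sqrt N}\Big)\Big).
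\]
\end{lemma}

\begin{proof}
Let $z\in\{0,\pm1\}^P$ have $n\ge1$ non-zero entries, and put $\ell_n:=\log(eP/n)$. As a function of the $NP$ signs in the patterns, $|\sum_\mu z_\mu\zeta^\mu|$ is convex and $\sqrt{n/N}$-Lipschitz. Its second moment is $n$. By convex concentration,
\begin{equation}\label{eq:sums}
\Big|\sum_\mu z_\mu\zeta^\mu\Big|\le\sqrt n+7n\sqrt{\ell_n/N}
\end{equation}
fails with probability at most $e^{-5n\ell_n}$. There are $2^n\binom Pn\le e^{2n\ell_n}$ such vectors, and $n\ell_n\ge\log(eP)$. So \eqref{eq:sums} holds for all $z$ with probability at least $1-P^{-2}$.

Given $x$ and $b$, let $z_\mu$ be the sign of $\zeta^\mu\cdot x$ if $|\zeta^\mu\cdot x|>b$, and zero otherwise. We may assume that $z\ne0$. With $t:=|x|/(b\sqrt N)$, the sum in the lemma equals
\[
x\cdot\sum_\mu z_\mu\zeta^\mu-nb\le\Big(|x|\sqrt n-\frac{nb}2\Big)+nb\Big(7t\sqrt{\ell_n}-\frac12\Big).
\]
The first term is at most $|x|^2/(2b)$. The second is at most $7Pbt$, because $n\sqrt{\ell_n}\le P$. It is also at most $CPbt^4$, because $a-\frac12\le8a^4$ for $a\ge0$ and $n\ell_n^2\le2P$. Since $Pbt^2=(|x|^2/b)(P/N)$, the claim follows.
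\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}\textup{(i)}]
Let $P\ge N$. Use \eqref{eq:dyadic} with $\Sigma=N^{-1}\mathrm{Id}$ and a constant $s_0\ge\sqrt K$. We always have $Z[s,2s]\le P\sqrt N$. Lemma \ref{lem:mix}, with $O=\mathrm{Id}$, $x=\sqrt Nu$ and $b=s$, therefore gives
\[
\E Z[s,2s]\le\frac N{2s}+\frac{C_0P}{s^3}+\frac{\sqrt N}P\le\frac{2N}s+\frac{C_0P}{s^3}\qquad(s\in\mathcal S).
\]
Summing over $\mathcal S$, we obtain with a universal constant $C_1\ge1$ that
\[
\mathcal R_P(\mathcal F_K)\le\frac{\sqrt{2K}+26s_0(\sqrt N+s_0)}{\sqrt P}+C_1\Big(\frac{N\log N}P+\frac1{s_0^2}\Big).
\]
Since $|\xi-\tilde\xi|^2\to4p$ in probability, we apply Lemma \ref{lem:symm} with $r^2=2p$. Choose $s_0$ so that also $s_0^2\ge20C_1T/p$. Then $S_1(P)\le\frac12+\frac1{10}+\frac1{10}+o(1)$, uniformly in $P\ge20C_1p^{-1}TN\log N$.
\end{proof}

Our two constructions share two ingredients. The first is the function
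\[
F_0(x):=\max_{y\in Q}\big(x\cdot y-\tfrac12|y|^2\big)=\tfrac12|x|^2-\tfrac12\dist(x,Q)^2,\qquad Q=[-N^{-1/2},N^{-1/2}]^N .
\]
It is a sum of $N$ convex functions of single coordinates. It satisfies $F_0(0)=0$, $F_0(x)\le|x|$, and $\nabla F_0(x)=x$ on $Q$. The second is the good event
\[
\mathcal G_\alpha:=\big\{\xi^\alpha\cdot\tilde\xi^\alpha\ge\tfrac34\rho\big\}\cap\big\{|\xi^\beta\cdot x|\le N^{-2/5}\text{ for all }\beta\ne\alpha,\ x\in\{\xi^\alpha,\tilde\xi^\alpha\}\big\}.
\]
By Hoeffding's inequality, $\P(\mathcal G_\alpha)\to1$ if $P$ grows polynomially.

The logarithm in the upper bound counts scales of thresholds. To attain it, we store each pattern once on each of order $\log N$ scales, using mixtures of $1,2,4,\dots$ patterns.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}\textup{(i)}]
Put $J:=\lfloor\frac13\log_2N\rfloor$, $\theta:=\rho/2$ and $\lambda:=(\log2)/T$. Then $\lambda\le\theta/4$. Let $P$ be the largest multiple of $2^J$ with
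\[
P\le\frac{\theta NJ}{48C_0\lambda}.
\]
For large $N$ we have $P\ge c\rho TN\log N$.

For $0\le j<J$, split the indices into blocks of size $k=2^j$. Let $H^j$ be the block-diagonal $P\times P$ matrix whose blocks are Hadamard matrices of order $k$. Within the blocks its entries are $\pm1$, and $k^{-1/2}H^j$ is orthogonal. Define
\[
G_j(x):=\frac1k\sum_{\mu=1}^P\Big(\Big|\sum_\beta H^j_{\mu\beta}\,\xi^\beta\cdot x\Big|-\theta\Big)_+,\qquad F:=(1-\lambda)F_0+\frac\lambda J\sum_{j=0}^{J-1}G_j .
\]
This function has the form \eqref{eq:ridge}, with $N+PJ$ hidden neurons.

\emph{Stability.} With probability $1-o(1)$, the conclusion of Lemma \ref{lem:mix} holds for all $J$ matrices $k^{-1/2}H^j$. With $b=\theta k^{-1/2}$ it reads
\[
G_j(x)\le\frac{|x|^2}\theta\Big(\frac12+C_0\frac PN\,\omega\Big(\frac{2^{j/2}|x|}{\theta\sqrt N}\Big)\Big).
\]
For every $t\ge0$, we have $\sum_j\omega(2^{j/2}t)\le\sum_{i\ge0}(2^{-i}+2^{-i/2})<6$. Consequently,
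\[
F(x)\le|x|+\frac\lambda\theta\Big(\frac12+\frac{6C_0P}{NJ}\Big)|x|^2\le|x|+\frac14|x|^2 .
\]
Thus $\Eeff\ge-1$ and $\Eeff(0)=0$, so the network is $1$-stable.

\emph{Retrieval.} Assume $\mathcal G_\alpha$, and let $x$ lie on the segment from $\tilde\xi^\alpha$ to $\xi^\alpha$. Then $\xi^\alpha\cdot x\ge\frac32\theta$. In each inner sum of $G_j(x)$, the terms $\beta\ne\alpha$ contribute at most $kN^{-2/5}\le N^{-1/15}$ in absolute value. Hence, in a neighbourhood of the segment, exactly the $k$ neurons in the block of $\alpha$ are active, and their inner sums have the signs $H^j_{\mu\alpha}$. By orthogonality, in this neighbourhood
\[
G_j(x)=\frac1k\sum_{\mu,\beta}H^j_{\mu\alpha}H^j_{\mu\beta}\,\xi^\beta\cdot x-\theta=\xi^\alpha\cdot x-\theta .
\]
The segment lies in $Q$, so on it \eqref{eq:flow} becomes $\dot x=\lambda(\xi^\alpha-x)$. The solution $\xi^\alpha+e^{-\lambda t}(\tilde\xi^\alpha-\xi^\alpha)$ retrieves $\xi^\alpha$ in time $T$. Therefore $S_1(P)\to1$.
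\end{proof}

\subsection{Binary patterns and polynomial retrieval time}
Slowing down the preceding network gains only a factor $T$. To gain $T^2$, we need non-convex functions of the overlaps. The next lemma shows that these can be afforded at the cost of speed.

\begin{lemma}\label{lem:realise}
Let $G(x)=\sum_i\psi_i(w_i\cdot x)$ be a finite sum, where the $\psi_i$ are smooth and $|\psi_i|,|\psi_i''|\le c_i$. Suppose that $\sum_ic_i\le\Lambda$ and $\sum_ic_iw_iw_i^\top\preceq\Lambda\,\mathrm{Id}$ for some $\Lambda\ge1$. With $\lambda:=1/(4\Lambda)$, the function
\[
\Eeff(x)=\tfrac14\dist(x,Q)^2+\lambda\big(\tfrac12|x|^2-G(x)\big)
\]
is the effective energy of a $\frac12$-stable network of depth one.
\end{lemma}

\begin{proof}
We have
\[
F(x)=\tfrac12F_0(x)+\lambda\sum_i\Big(\psi_i(w_i\cdot x)+\frac{c_i}2(w_i\cdot x)^2\Big)+\Big[\Big(\frac14-\frac\lambda2\Big)|x|^2-\frac\lambda2\sum_ic_i(w_i\cdot x)^2\Big].
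\]
Each term of the first sum is a convex function of $w_i\cdot x$. The square bracket is a positive semidefinite quadratic form, hence a sum of squares of linear forms. So $F$ has the form \eqref{eq:ridge}. Finally, $\Eeff(x)-\Eeff(0)\ge-2\lambda\sup|G|\ge-\frac12$.
\end{proof}

We apply the lemma to a polynomial memory as in \cite{KH16}. Instead of assigning a neuron to each pattern, we distribute all patterns with signs over many neurons, an idea related to Kanerva's distributed memory \cite{Kanerva}. The resulting cancellations reduce $\Lambda$ to about $\sqrt{P/N}$.

\begin{proof}[Proof of Theorem \ref{thm:main}\textup{(ii)}]
Theorem \ref{thm:universal} with $r^2=2p$ gives $S_1(P)\le\frac12+o(1)$ uniformly in $P\ge NT^2(\log N)^6$, because $(\log P)/P$ is decreasing. This proves the upper bound.

For the lower bound, let $P:=\lfloor NT^2(\log N)^{-2}\rfloor$. Implicit constants may now depend on $p$ and $\tau$. Fix an even integer $k$ with $PN^{-2(k-1)/5}\le1$, and then an integer $n$ with $k(1-(\rho/2)^k)^{n-1}\le\frac12$. Define the polynomial $f$ by
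\[
f(0)=0,\qquad f'(m)=1-(1-m^k)^n .
\]
Its monomials have odd degrees $d$ with $k+1\le d\le nk+1$. Since $1-m^k\le k(1-m)$,
\begin{equation}\label{eq:drift}
0\le1-f'(m)\le\tfrac12(1-m)\qquad\text{for }\rho/2\le m\le1 .
\end{equation}
Let $\mathcal T_\alpha\subset Q$ be the set of points $x$ in the triangle with vertices $0,\xi^\alpha,\tilde\xi^\alpha$ that satisfy $\xi^\alpha\cdot x\ge\rho/2$. Put $A:=3\sqrt{nk(P/N)\log N}$, and note that $A\to\infty$ and $A=o(T)$.

\emph{Step 1: monomials.} Fix one of the degrees $d$. For $\mathbf i\in\{1,\dots,N\}^{d-1}$, put
\[
v_{\mathbf i}:=\sum_\beta\Big(\prod_{j<d}\sqrt N\xi^\beta_{i_j}\Big)\xi^\beta,\qquad u_j:=\sqrt Ne_{i_j}\quad(j<d),\qquad u_d:=v_{\mathbf i}/A .
\]
For $\sigma\in\{\pm1\}^d$, put $w:=\sum_j\sigma_ju_j$. Let $\langle\cdot\rangle$ denote the uniform average over $\mathbf i$ and $\sigma$. Expanding the power and using the polarisation identity, we get
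\begin{equation}\label{eq:polar}
\sum_\beta(\xi^\beta\cdot x)^d=A\,\Big\langle\prod_{j=1}^d(u_j\cdot x)\Big\rangle=\frac A{d!}\,\big\langle\sigma_1\cdots\sigma_d\,(w\cdot x)^d\big\rangle .
\end{equation}
Fix a smooth, compactly supported function $\psi_d$ that equals $t^d$ on $[-d-1,d+1]$. Let $G^{(d)}(x)$ be the right-hand side of \eqref{eq:polar} with $(w\cdot x)^d$ replaced by $\psi_d(w\cdot x)$.

\emph{Step 2: the cost of $G^{(d)}$.} With probability $1-o(1)$, all overlaps between different patterns are at most $N^{-2/5}$ in absolute value, and $\sum_\beta(\xi^\beta\cdot x)^2\le C(P/N)|x|^2$ for all $x$. The matrix with entries $(\xi^\beta\cdot\xi^{\beta'})^{d-1}$ then has unit diagonal, and its off-diagonal absolute row sums are at most $PN^{-2k/5}\le1$. So its norm is at most $2$, and
\[
\big\langle(v_{\mathbf i}\cdot x)^2\big\rangle=\sum_{\beta,\beta'}(\xi^\beta\cdot\xi^{\beta'})^{d-1}(\xi^\beta\cdot x)(\xi^{\beta'}\cdot x)\le2C\frac PN|x|^2\le A^2|x|^2 .
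\]
It follows that $\langle ww^\top\rangle=\sum_j\langle u_ju_j^\top\rangle\preceq d\,\mathrm{Id}$. Hence $G^{(d)}$ satisfies the assumptions of Lemma \ref{lem:realise} with $\Lambda=O(A)$.

\emph{Step 3: the truncation is harmless.} Condition on $(\xi^\alpha,\tilde\xi^\alpha)$, and let $x$ be one of these two points. In $v_{\mathbf i}\cdot x$, the term $\beta=\alpha$ has absolute value at most one. The other terms are independent. Each is symmetric, because $d$ is odd, and has absolute value $|\xi^\beta\cdot x|$. It therefore has the law of $\xi^\beta\cdot x$. By Hoeffding's inequality,
\[
\P(|v_{\mathbf i}\cdot x|>A)\le2\exp\big(-A^2N/(8P)\big)=2N^{-9nk/8}.
\]
There are at most $N^{nk}$ tuples $\mathbf i$. So, with probability $1-o(1)$, we have $|u_j\cdot x|\le1$ for all $\mathbf i$, all $j\le d$ and all $x\in\mathcal T_\alpha$. Then $|w\cdot x|\le d$ on $\mathcal T_\alpha$, and $G^{(d)}(x)=\sum_\beta(\xi^\beta\cdot x)^d$ in a neighbourhood of $\mathcal T_\alpha$.

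\emph{Step 4: removing the crosstalk.} Let $\chi$ be smooth, equal to one on $[-2,2]$ and supported in $[-3,3]$. Put $f_N(m):=f(m)\chi(N^{2/5}m)$. Writing $f(m)=\sum_d\gamma_dm^d$, define
\[
G(x):=\sum_d\gamma_dG^{(d)}(x)-\sum_\beta f_N(\xi^\beta\cdot x).
\]
Since $f$ vanishes to order $k+1$ at zero, both $f_N$ and $f_N''$ are $O(N^{-2(k-1)/5})=O(1/P)$. So Lemma \ref{lem:realise} applies to $G$ with $\Lambda=O(A)$. On $\mathcal G_\alpha$ and the events of Step 3, the contributions of all $\beta\ne\alpha$ cancel exactly near $\mathcal T_\alpha$, while $f_N(\xi^\alpha\cdot x)=0$. Thus $G(x)=f(\xi^\alpha\cdot x)$ in a neighbourhood of $\mathcal T_\alpha$.

\emph{Step 5: retrieval.} On $\mathcal T_\alpha$, the flow of the network from Lemma \ref{lem:realise} is
\[
\dot x=\lambda\big(f'(m)\,\xi^\alpha-x\big),\qquad m:=\xi^\alpha\cdot x .
\]
Solve this equation with $x(0)=\tilde\xi^\alpha$. By \eqref{eq:drift}, $m$ is non-decreasing and $0\le1-m(t)\le e^{-\lambda t/2}(1-m(0))$. Moreover, $x(t)=e^{-\lambda t}\tilde\xi^\alpha+a(t)\xi^\alpha$ with $0\le a(t)\le1-e^{-\lambda t}$. So the solution stays in $\mathcal T_\alpha$ and solves \eqref{eq:flow}. Its component orthogonal to $\xi^\alpha$ decays at rate $\lambda$, and hence
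\[
|x(t)-\xi^\alpha|\le e^{-\lambda t/2}|\tilde\xi^\alpha-\xi^\alpha| .
\]
The distance is halved by time $8\Lambda\log2=o(T)$. Therefore $S_1(P)\to1$.
\end{proof}

\subsection{The Shannon bound and the stroke--concept ensemble}
Given Proposition \ref{prop:deep}, part (iii) follows from the random coding argument and the strong converse of information theory \cite{Shannon,Wolfowitz}. We include the details, since patterns may be repeated.

\begin{proof}[Proof of Theorem \ref{thm:main}\textup{(iii)}]
Let $0<\theta<\rho$ and $Pe^{-NI(\theta)}\to0$. By Chernoff's bound, with probability $1-o(1)$,
\begin{equation}\label{eq:shannon}
\xi^\alpha\cdot\tilde\xi^\alpha>\theta>\max_{\beta\ne\alpha}\xi^\beta\cdot\tilde\xi^\alpha .
\end{equation}
Then $\xi^\alpha$ is the unique pattern nearest to $\tilde\xi^\alpha$, so $S_2(P)\to1$ by Proposition \ref{prop:deep}. Further layers can be added with zero weights. Letting $\theta\uparrow\rho$ gives the lower bound.

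For the converse, put $h:=\log2-I(\rho)>0$ and fix $\eta\in(0,h)$. With probability $1-o(1)$, the cue takes a value whose conditional probability given the pattern is at most $e^{-N(h-\eta)}$. Each of the $2^N$ possible cues retrieves at most one point. Let $m_*$ be the largest multiplicity among the patterns. By Jensen's inequality,
\[
\E m_*\le\log\big(2^N(1+(e-1)2^{-N})^P\big)\le N+2P2^{-N}.
\]
Consequently,
\[
S_D(P)\le o(1)+\frac{\E m_*}P\,2^Ne^{-N(h-\eta)}\le o(1)+\frac NP\,e^{N(I(\rho)+\eta)} .
\]
This tends to zero uniformly in $P\ge e^{N(I(\rho)+2\eta)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strokes}]
There is a constant $B=B(\gamma)$ such that the following three properties hold with probability $1-o(1)$. By Chernoff's bound, every stroke has at most $B\log N$ active features. Any two strokes share at most $B$ active features, since a given pair shares at least $j$ with probability at most $((\log N)^2/N)^j$. By Chebyshev's and Markov's inequalities, all but $o(M)$ strokes are \emph{typical}, in the sense that their weight differs from $\log N$ by at most $(\log N)^{2/3}$.

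Fix such strokes. With probability $1-o(1)$, the $L+1$ strokes that occur in a pattern or its cue are typical. Before normalisation, the Hamming distance between pattern and cue is then $(2+o(1))\log N$. The square of the normalising factor is at most $BL\log N$. Theorem \ref{thm:universal} with $r^2=1/(BL)$ therefore gives $P_1\le N(\log N)^6$.

On the same event, a concept that lacks at least three strokes of the cue has Hamming distance at least $(3-o(1))\log N$ from it. As in \cite[Section 6]{HHL}, the probability that some other concept contains $L-2$ strokes of the cue is at most $P\binom L2(L/M)^{L-2}$. This tends to zero for $P\le M^{L-2}/\log N$, and Proposition \ref{prop:deep} applies.
\end{proof}

\section{Patterns with Variable Sizes}\label{sec:var}

So far, stability has controlled the energy far away from the patterns. If the patterns have different sizes, then the large ones exert this control over the small ones. Depth then matters without any assumption on the ground state.

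\subsection{Setup and result}
Let $(\sigma,\tilde\sigma)$ be drawn from the binary ensemble, and fix $\kappa\in(0,1)$. Independently, let $R=1$ with probability $1/4$ and $R=\kappa$ otherwise. We consider the ensemble $(\xi,\tilde\xi)=(R\sigma,R\tilde\sigma)$, and call a pattern \emph{large} if $R=1$ and \emph{small} otherwise. Define $S_D^*$ and $P_D^*$ as in Section \ref{sec:cap}, but take the supremum in \eqref{eq:S} over all networks of depth $D$, stable or not, for which the $P$ patterns are stationary.

\begin{theorem}[Capacity for variable sizes]\label{thm:var}
Suppose that $4p<1-\kappa$ and $\log2\le T\le e^{o(N)}$. Then
\[
\limsup_{N\to\infty}\frac1N\log P_1^*\le I(\kappa)<I(\rho)\le\liminf_{N\to\infty}\frac1N\log P_2^* .
\]
\end{theorem}

As $\kappa\to0$, the exponential rate for one hidden layer thus tends to zero, while the rate for two layers stays at least $I(\rho)$.

\subsection{Control of a single neuron}
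Fix $\kappa'\in(\kappa,1)$ and $\eta\in(0,1/4)$, and put
\[
q_0:=e^{-N(I(\kappa')+\eta)}\ge e^{-N},\qquad\delta:=e^{-\eta N/4}.
\]
In this section, $\|w\|:=\max_{x\in Q}w\cdot x$. Let $\Theta$ be the set of pairs $\vartheta=(w,b)$ with $\|w\|=1$ and $0\le b\le\kappa$. For $\vartheta\in\Theta$, the function $h_\vartheta(x):=(w\cdot x-b)_+$ maps $Q$ to $[0,1]$. We write $q(\vartheta):=\E h_\vartheta(\sigma)$.

\begin{lemma}\label{lem:caps}
For all large $N$, we have $q\ge q_0$ on $\Theta$. Moreover, let $\sigma^1,\dots,\sigma^n$ be independent copies of $\sigma$, where $n\ge e^{\eta N}/(8q_0)$. With probability at least $1-e^{-2N}$, for all $\vartheta\in\Theta$,
\begin{equation}\label{eq:relative}
\frac1n\sum_{\alpha=1}^nh_\vartheta(\sigma^\alpha)\ge\frac{q(\vartheta)}2\qquad\text{and}\qquad\frac1n\sum_{\alpha=1}^n\eps_\alpha h_\vartheta(\kappa\sigma^\alpha)\le3\delta\,q(\vartheta).
\end{equation}
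\end{lemma}

\begin{proof}
For the first claim, we may assume by symmetry that $w$ has non-negative entries. Let $\P'$ be the law under which the entries of $\sigma$ are independent with mean $\kappa'N^{-1/2}$. Then $\E'h_\vartheta(\sigma)\ge\kappa'-\kappa$. By the law of large numbers, $d\P'/d\P\le e^{N(I(\kappa')+\eta/2)}$ outside an event of $\P'$-probability $o(1)$ that does not depend on $\vartheta$. Hence
\[
q(\vartheta)\ge e^{-N(I(\kappa')+\eta/2)}\big(\kappa'-\kappa-o(1)\big)\ge q_0 .
\]

For the second claim, note that $0\le h_\vartheta(\kappa\sigma)\le h_\vartheta(\sigma)\le1$. So the variables $h_\vartheta(\sigma^\alpha)-q(\vartheta)$ and $\eps_\alpha h_\vartheta(\kappa\sigma^\alpha)$ are centred, bounded by one, and have variance at most $q(\vartheta)$. By Bernstein's inequality, each of their two averages exceeds $\delta q(\vartheta)$ in absolute value with probability at most
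\[
2\exp\big(-\delta^2nq_0/3\big)\le2\exp\big(-e^{\eta N/2}/24\big).
\]
By a volume comparison, $\Theta$ has a subset of size at most $e^{CN^2}$ whose functions approximate every $h_\vartheta$ within $e^{-2N}$, uniformly on $Q$. We take a union bound over this subset. Since $e^{-2N}\le\delta q_0$, the estimates extend to \eqref{eq:relative} on all of $\Theta$.
\end{proof}

\subsection{The capacity gap}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $P\ge e^{\eta N}/q_0$, and condition on the sizes. With probability $1-o(1)$, the fraction of large patterns is $\frac14+o(1)$. Both groups then have at least $P/8$ members, and Lemma \ref{lem:caps} applies to each of them.

Suppose that the first inequality in \eqref{eq:relative} holds for the large patterns. Consider a network of depth one for which they are stationary, and normalise $\|w\|=1$ in \eqref{eq:rep}. By \eqref{eq:stationary}, every large pattern satisfies
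\begin{equation}\label{eq:large}
v\cdot\sigma^\alpha+\int_\Theta h_\vartheta(\sigma^\alpha)\,\nu(d\vartheta)\le1 .
\end{equation}
If $v\ne0$, then \eqref{eq:relative} for $\vartheta=(v/\|v\|,\kappa)$ provides a large pattern with $v\cdot\sigma^\alpha>\kappa\|v\|$. This gives the first of the bounds
\begin{equation}\label{eq:class}
\|v\|\le1/\kappa,\qquad\int_\Theta q\,d\nu\le2(1+1/\kappa).
\end{equation}
The second follows by averaging \eqref{eq:large} over the large patterns.

Let $\mathcal F$ be the deterministic set of functions \eqref{eq:ridge} that have a representation satisfying \eqref{eq:class}. We apply Lemma \ref{lem:symm} to $\mathcal F$ and the $n$ small patterns. At these patterns, thresholds $b>\kappa$ contribute nothing. Also, $|v|\le\sqrt N\|v\|$. We use the second inequality in \eqref{eq:relative}, and the bound $h_\vartheta\le q(\vartheta)/q_0$ on the event where it fails. This gives
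\[
\mathcal R_n(\mathcal F)\le\sqrt{N/n}+2(1+1/\kappa)\big(3\delta+e^{-2N}/q_0\big),
\]
which is exponentially small. Take $r^2=2p\kappa^2$, and recall that $T\le e^{o(N)}$. By Lemma \ref{lem:symm}, the expected maximal fraction of small patterns that are retrieved is at most $\frac12+o(1)$. Even if all large patterns are retrieved, we conclude that
\[
S_1^*(P)\le\tfrac14+\tfrac34\cdot\tfrac12+o(1)<\tfrac34,
\]
uniformly in $P\ge e^{N(I(\kappa')+2\eta)}$. Letting $\kappa'\downarrow\kappa$ and $\eta\downarrow0$ proves the first inequality of the theorem. The second holds because $\kappa<\rho$.

For the third, choose $\theta$ with $(1+\kappa)/2<\theta<\rho$, which is possible since $4p<1-\kappa$. If $Pe^{-NI(\theta)}\to0$, then \eqref{eq:shannon} holds for the vectors $\sigma^\beta$ and $\tilde\sigma^\alpha$ with probability $1-o(1)$. On this event, $\tilde\xi^\alpha$ is closer to $\xi^\alpha$ than to every other pattern of the same size, and $|\tilde\xi^\alpha-\xi^\alpha|^2<2-2\theta$. Its squared distance from a pattern of the other size exceeds
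\[
1+\kappa^2-2\kappa\theta=2-2\theta+(1-\kappa)(2\theta-1-\kappa)>2-2\theta .
\]
So the network of Proposition \ref{prop:deep} retrieves $\xi^\alpha$. All patterns are ground states of this network and hence stationary. Thus $S_2^*(P)\to1$, and it remains to let $\theta\uparrow\rho$.
\end{proof}

\end{document}
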